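\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}
\numberwithin{equation}{section}
\newcommand{\F}{\mathcal{F}_{\rm bin}}
\newcommand{\VC}{\operatorname{VC}}

\title{On trees that compute every function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Attach one of $p$ bit-valued variables to each leaf of a tree, and allow only the functions at the nodes to vary. Which trees can be labeled so that all $2^{2^p}$ functions are obtained? Farhoodi, Filom, Jones and Kording counted the functions computed on a binary tree, which gives a necessary condition. We prove that counting is asymptotically the only obstruction for trees of bounded degree that branch sufficiently, including complete binary trees and almost all binary trees. Consequently, the smallest universal binary tree has $(1+o(1))2^p/\log_26$ leaves. For large $p$, the least depth of a universal network of two-input gates is exactly $p-1$, which closes a gap left by McColl and Paterson in 1977. We also show that the VC-dimension of a binary tree, unlike its number of functions, depends on its shape: it is asymptotically $\log_26$ per leaf for the trees above and $2$ per leaf for a caterpillar.
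\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A tree computes by reading a variable at each leaf and applying a function, a \textit{gate}, at each node. Suppose the tree and the labels of its leaves are fixed, and only the gates can be adjusted. If labels may repeat, a large tree may compute every function $\{0,1\}^p\to\{0,1\}$ in this way. We then call the labeling, and the labeled tree, \textit{universal}. Farhoodi, Filom, Jones and Kording showed that the space of bit-valued functions of a binary tree $T$ with $n$ distinctly labeled leaves has size
\begin{equation}\label{count}
|\F(T)|=\frac{2\times6^n+8}{5},
\end{equation}
whatever the shape of $T$. It follows that a universal binary tree has more than $2^p/\log 6$ leaves \cite[Corollaries 6.2 and 7.7]{FFJK}. (Our logarithms are binary.)

By \eqref{count}, a tree holds $\log6\approx2.585$ bits per leaf. Here we ask which shapes allow these bits to be used. \textit{If a prescribed tree has barely enough functions, can it be labeled so as to compute everything?} There is room for doubt. A non-linear gate hides one input for one of the two values of the other, and identifying exponentially many leaves with only $p$ variables can merge a great many functions. Indeed, some shapes are never universal, however large they are. We show that under a mild branching condition the answer is nevertheless yes.

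\textbf{Related mathematical background.} If the wiring may depend on the function, Lupanov's theorems provide formulas of size $(1+o(1))2^p/\log p$ and circuits of size $(1+o(1))2^p/p$; see \cite[chap.~4]{Weg}. In those constructions nearly all the information is carried by the wiring. The closest work on fixed wiring is that of McColl and Paterson \cite{MP}, whose \textit{schemes} are the universal networks of this paper. They proved that depth $p-1$ is necessary and depth $p+1$ is sufficient, and we know of no later improvement. In a related model, Sherisheva showed in 1967 that the smallest universal switching networks have size asymptotic to $\theta2^p$, with a constant $\theta$ located between $1/\log3$ and $1$; see the account in \cite{Juk}. The sequel \cite{FKF} to \cite{FFJK} concerns smooth functions. The present results differ from this literature in the following respects:
\begin{itemize}
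\item The upper bounds meet the lower bounds, in the leading constant for size and exactly for depth.
\item We do not get to design the tree. Its shape is given, and may for instance be random.
\item The constant $\log6$ forces us to use nearly the whole function space of nearly every small sub-tree. A construction which only switches leaves on and off stores at most one bit per leaf.
\end{itemize}
Three known ideas enter the proofs. One is the collision estimate behind the leftover hash lemma \cite{ILL}. Another is the completion of a covering code by random translates \cite{Coh}. The third is Lozhkin's method of partitioning the cube so that, on each part, variables imitate prescribed functions \cite{Loz}.

\textbf{Neuroscience motivation.} The memory capacity of model dendrites has been estimated by counting their input-output functions \cite{PM}. Such a count bounds from above the number of stimuli to which arbitrary responses can be assigned, and one would like to know for which morphologies the bound is attained. Repeated labels correspond to an axon that makes several synapses on one neuron. In the experiments of \cite{JK}, such repetition improves the performance of tree-shaped classifiers.

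The results are stated in \S\ref{outline} and discussed in \S\ref{discussion}. Definitions and a counting lemma appear in \S\ref{tree functions}. We treat distinct labels in \S\ref{distinct}, repeated labels in \S\ref{repeated}, and networks in \S\ref{neural}.

\section{Outline and overview of main results}\label{outline}

We identify $\{0,1\}$ with the field $\mathbb{Z}_2$. The simplest universal trees come from writing
$$F(x_1,\dots,x_p)=F_0(x_1,\dots,x_{p-1})+x_pF_1(x_1,\dots,x_{p-1}).$$
Starting from two leaves for $p=2$, this recursion gives a universal binary tree with $0.75\times2^p-1$ leaves. The lower bound is about $0.387\times2^p$.

Size alone does not guarantee universality. Consider a \textit{caterpillar}, a binary tree in which every node has a leaf among its children. If all gates are affine, then so is the output. Otherwise, the non-affine gate closest to the root becomes constant when the variable $x_i$ at an adjacent leaf is given a suitable value $\beta$. The output is then affine on the facet $x_i=\beta$. Thus no labeled caterpillar computes $x_1x_2+x_2x_3+x_3x_1$.

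We therefore impose a branching condition. Write $|T|$ for the number of leaves of $T$, and call $T$ \textit{$c$-ary} if each node has between $2$ and $c$ children.

\begin{definition}
Let $0<\alpha<1$ and $C>0$. A tree $T$ is \textit{$(\alpha,C)$-bushy} if
$$\sum_S|S|^\alpha\leq C|T|,$$
where $S$ runs over the sub-trees of $T$ with at least two leaves.
\end{definition}

Complete binary trees are $(\frac12,3)$-bushy, since $\sum_{i\geq1}2^{-i/2}<3$. A universal labeling by $p$ variables obviously requires $\log|\F(T)|\geq2^p$. Our main theorem is an approximate converse.

\begin{theorem}\label{main}
For all $c,\alpha,C$ and $\varepsilon>0$ there is a $p_0$ with the following property. If $p\geq p_0$, then every $(\alpha,C)$-bushy $c$-ary tree $T$ with
$$\log|\F(T)|\geq(1+\varepsilon)2^p$$
has a universal labeling by $p$ variables.
\end{theorem}

The proof, in \S\ref{the proof}, cuts the cube into small cells and puts each cell in the care of a few small sub-trees. These must be silenced outside their cell. The obvious way to silence a sub-tree is to multiply it by an indicator computed by its sibling, but in a complete tree this wastes half of the leaves. Instead, we let one small switch silence a product of several useful factors. Adding many such products then yields every function on the cell, with almost no loss of information.

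Let $n_c(p)$ be the least number of leaves of a $c$-ary tree that is universal for $p$ variables. Put
\begin{equation}\label{entropy}
e(T):=\log\frac{|\F(T)|-2}{2},\qquad \kappa_c:=\sup_{T\ c\text{-ary}}\frac{e(T)}{|T|}.
\end{equation}
Then $\kappa_2=\log6$ by \eqref{count}, and $\kappa_c\leq(2^c-1)/(c-1)$ by Lemma \ref{cut} below.

\begin{corollary}\label{size}
For every $c\geq2$ we have $n_c(p)=(1+o(1))2^p/\kappa_c$. In particular,
$$n_2(p)=(1+o(1))\frac{2^p}{\log6}.$$
\end{corollary}

Almost every shape is asymptotically as good as the best one.

\begin{corollary}\label{random}
Fix $\varepsilon>0$ and let $T$ be a uniformly random ordered binary tree with $n=n(p)$ leaves. If $n\geq(1+\varepsilon)2^p/\log6$, then $T$ has a universal labeling by $p$ variables with probability tending to $1$ as $p\to\infty$. If $n\leq2^p/\log6$, it never has one.
\end{corollary}

For depth, the asymptotic statement yields an exact one.

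\begin{theorem}\label{depth}
For all sufficiently large $p$, the least depth of a universal network of two-input gates is $p-1$. It is attained by the complete binary tree.
\end{theorem}

When the labels are distinct, the usable capacity of $T$ is the VC-dimension $\VC(T)$ of $\F(T)$. For a binary tree it is at most $n\log6$, and the deficit can be estimated from the shape. Let $t_T(s)$ be the number of maximal sub-trees with at most $s$ leaves. In a binary tree, $t_T(s)-1$ is the number of nodes with more than $s$ leaves below them.

\begin{theorem}\label{vc}
Let $s_0=\lfloor\frac12\log n\rfloor$, and let $s=s(n)$ be integers with $s/\log n\to\infty$. Uniformly over binary trees $T$ with $n\geq4$ leaves,
$$t_T(s)\log\tfrac32-o(n)\ \leq\ n\log6-\VC(T)\ \leq\ t_T(s_0)\log5+O\big(\sqrt n\log^3n\big).$$
In particular, $\VC(T)=(\log6-o(1))n$ for $(\alpha,C)$-bushy binary trees with $\alpha,C$ fixed. For caterpillars, $\VC(T)=(2+o(1))n$.
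\end{theorem}

\section{Discussion}\label{discussion}

Formula \eqref{count} is blind to morphology, and Theorem \ref{vc} explains what it misses. Along a long path, each non-linear gate cuts some of the stimuli off from everything below it. The set of surviving stimuli can be halved only logarithmically many times, so most gates on the path must avoid their more destructive settings. In a caterpillar this leaves four of the six options per leaf. In a bushy tree almost all nodes lie in small sub-trees, and the restriction is negligible.

The results also bear on networks with fixed wiring and trainable logic gates, such as those of \cite{PBKD}. When the wiring may depend on the function, reusing intermediate values saves a factor of about $p/\log p$ for almost all functions. When the wiring is fixed, it saves asymptotically a factor of at most $\log7/\log6<1.09$; see Proposition \ref{seven}. We do not know the exact constant for networks.

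There are limitations. The threshold $p_0$ produced by the proof is very large. The construction makes heavy use of parity gates, which need not be available to a biological dendrite. Bushiness is only a sufficient condition, and for $c\geq3$ we give no closed formula for $\kappa_c$. Finally, although the shape may be random, our labels are chosen with care.

\begin{question}
Is a uniformly random labeling of the complete binary tree of depth $p-1$ universal with probability tending to $1$?
\end{question}

\begin{question}
Does every binary tree with $n$ leaves satisfy $\VC(T)\geq(2-o(1))n$?
\end{question}

\section{Tree functions}\label{tree functions}

We use the bit-valued case of \cite[Definition 4.1]{FFJK}.

\begin{definition}
Give every leaf of a rooted tree $T$ its own variable. If $T$ is a single leaf, $\F(T)$ consists of the four functions of that variable. If the children of the root carry the sub-trees $T_1,\dots,T_d$, then $\F(T)$ consists of all $g(F_1,\dots,F_d)$ with $F_i\in\F(T_i)$ and $g:\{0,1\}^d\to\{0,1\}$. A \textit{labeling} assigns one of $x_1,\dots,x_p$ to each leaf. It is \textit{universal} if substituting the labels into the members of $\F(T)$ produces all functions of $x_1,\dots,x_p$.
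\end{definition}

If $|T|\geq2$, the functions at the leaves can be absorbed into the gates.

\medskip
\textbf{Terminology.}
\begin{itemize}
\item A \textit{node} is a vertex other than a leaf. A \textit{sub-tree} consists of a vertex and everything below it. A tree is \textit{ordered} if the children of each node are ordered.
\item An \textit{$s$-twig} is a maximal sub-tree with at most $s$ leaves. The $t_T(s)$ twigs partition the leaves. For $s\leq s'$, the $s$-twigs of $T$ are exactly the $s$-twigs of its $s'$-twigs.
\item $W(T)$ is the set of non-zero members of $\F(T)$ that vanish at the origin. As $\F(T)$ is closed under complementation, $e(T)=\log|W(T)|$. For binary trees, $|W(T)|=(6^{|T|}-1)/5$.
\item The \textit{pattern} of a function $h$ on points $\xi_1,\dots,\xi_N$ is $(h(\xi_1),\dots,h(\xi_N))$. A class \textit{shatters} the points if it produces all $2^N$ patterns. Its \textit{VC-dimension} is the largest number of points that it shatters.
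\item The \textit{degree} of a function is that of its multilinear polynomial over $\mathbb{Z}_2$. The indicator of a condition $P$ is written $[P]$.
\end{itemize}

\medskip
\textbf{Convention.} All trees are $c$-ary, and $\rho:=(2^c-1)/(c-1)$.
\medskip

We use the following observation constantly. If $B_1,\dots,B_t$ are disjoint sub-trees of $T$ and $F_i\in\F(B_i)$, then
\begin{equation}\label{closure}
\sum_iF_i\in\F(T)\qquad\text{and}\qquad\prod_iF_i\in\F(T).
\end{equation}
Indeed, each node above the $B_i$ can add, or multiply, the inputs that originate from them and ignore the rest.

If $s<|T|$, the parent of each $s$-twig has more than $s$ leaves below it. Hence an $(\alpha,C)$-bushy tree satisfies
\begin{equation}\label{few twigs}
t_T(s)\leq cC|T|s^{-\alpha}\qquad(1\leq s<|T|).
\end{equation}
Together with the next lemma, this says that almost all of $e(T)$ comes from small twigs.

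\begin{lemma}\label{cut}
Let $B_1,\dots,B_t$ be disjoint sub-trees containing all but $L$ leaves of $T$. Then
$$\sum_ie(B_i)\leq e(T)\leq\sum_ie(B_i)+\rho(t+L).$$
Moreover, $|T|-1\leq e(T)\leq\rho|T|$ and $e(T)\leq\log|\F(T)|\leq e(T)+2$.
\end{lemma}

\begin{proof}
A single leaf has $e=0$, so we may add the missing leaves to the list and assume $L=0$. The sums $\sum h_i$ with $h_i\in W(B_i)$ are distinct members of $W(T)$, because $h_i$ is recovered by setting the other variables to zero. This gives the first inequality.

Take $F\in W(T)$. By complementing outputs and compensating at the parents, we can implement $F$ so that every vertex outputs $0$ at the origin. If some $B_i$ then computes the zero function, let its parent use the constant $0$ in place of that input, and let $B_i$ compute any member of $W(B_i)$. Thus $F$ is determined by a member of each $W(B_i)$ and by a gate vanishing at the origin for each node outside the $B_i$. A node with $d$ children has $2^{2^d-1}\leq2^{\rho(d-1)}$ such gates, and the numbers $d-1$ add up to $t-1$. This gives the second inequality.

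Taking the $B_i$ to be the leaves yields $e(T)\leq\rho|T|$. The non-zero linear forms lie in $W(T)$, so $e(T)\geq|T|-1$. The last assertion follows from $|\F(T)|=2|W(T)|+2$.
\end{proof}

\section{Distinct label setting}\label{distinct}

\subsection{The case of sums of small classes}

For a sum of many independent classes of low degree, the VC-dimension is almost the logarithm of the cardinality. This is the source of all our positive results.

\begin{lemma}\label{shatter}
Let $D\geq1$ be an integer and let $\lambda\geq1$. Let $H_1,\dots,H_K$ be non-empty classes of functions on pairwise disjoint sets of variables, with $|H_i|\leq2^\lambda$. Suppose all their members have degree at most $D$ and vanish at the origin. Put $E=\sum_i\log|H_i|$, and let $N,\ell$ be positive integers with
$$2^\ell\geq4E,\qquad N\leq E-2^{D+2}\lambda\ell^2.$$
Then the class $H_1+\dots+H_K$ shatters $N$ independent uniformly random points with probability at least $2^{-\ell-1}$.
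\end{lemma}

\begin{proof}
A class with one member only translates the set of patterns. We discard such classes, so that $E/\lambda\leq K\leq E\leq2^\ell$. The hypotheses imply $\ell\geq2$ and $E\geq32$. Put $d=2^D\ell$, so that $N\leq E-4d\ell\lambda$ and $d\ell\lambda\geq8$.

A non-zero function of degree at most $D$ is non-zero on at least a fraction $2^{-D}$ of the cube. This is the minimum distance of the Reed--Muller code \cite[chap.~13]{MS}. If $h_i\neq h_i'$ lie in $H_i$, it applies to both $h_i+h_i'$ and $h_i+h_i'+1$, so $|\mathbb{E}(-1)^{h_i+h_i'}|\leq1-2^{1-D}$. Suppose two tuples $(h_i)$ and $(h_i')$ differ in at least $d$ positions, and let $\Delta=\sum(h_i+h_i')$. By independence,
$$|\mathbb{E}(-1)^\Delta|\leq\exp(-2\ell)\leq\frac1{16E^2}\leq\frac1{512N}.$$
Hence, over the choice of the $N$ points, every $\tau\in\mathbb{Z}_2^N$ satisfies
\begin{equation}\label{flat}
\Pr(\Delta\text{ has pattern }\tau)\leq2^{-N}\Big(1+\frac1{512N}\Big)^N\leq1.01\times2^{-N}.
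\end{equation}

Set aside $\ell$ batches of $d$ classes each, which is possible since $K>4d\ell$. Let $\Omega$ be the Cartesian product of the remaining classes, so $|\Omega|\geq2^{E-d\ell\lambda}$. At most $(K2^\lambda)^d\leq2^{2d\ell\lambda}$ tuples differ from a given one in fewer than $d$ positions. Two independent uniform elements of $\Omega$ are therefore this close with probability at most $2^{3d\ell\lambda-E}\leq2^{-N-8}$.

For fixed points, let $\gamma$ be the probability that the sums of two such random tuples have the same pattern. By the last estimate and \eqref{flat}, $\mathbb{E}(2^N\gamma)\leq1.02$. By Cauchy--Schwarz, $\Omega$ produces at least $1/\gamma$ patterns. The fraction $\mu_0$ of missing patterns thus satisfies
$$\mu_0\leq1-(2^N\gamma)^{-1}\leq2^N\gamma-1.$$
So $\mathbb{E}\mu_0\leq0.02$, and $\mu_0\leq\frac18$ with probability at least $\frac12$.

Now add the batches one at a time. Let $M$ be the set of patterns missing after $i$ batches, and let $\mu_i=2^{-N}|M|$. In the next batch, fix in advance two tuples that differ in all $d$ positions, and let $\tau,\tau'$ be the patterns of their sums. These involve fresh variables, so they are independent of $M$. A pattern that is still missing after this batch lies in $(M+\tau)\cap(M+\tau')$. The size of that set is the number of pairs in $M\times M$ with sum $\tau+\tau'$. By \eqref{flat}, the conditional expectation of $\mu_{i+1}$ is at most $1.01\mu_i^2$. Hence $\mu_{i+1}\leq4\mu_i^2$ with conditional probability at least $\frac12$.

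With probability at least $2^{-\ell-1}$ all these events occur. In that case
$$4\mu_\ell\leq(4\mu_0)^{2^\ell}\leq2^{-2^\ell}<2^{-N},$$
so no pattern is missing.
\end{proof}

\subsection{The VC-dimension of a binary tree}

\begin{proof}[Proof of Theorem \ref{vc}]
For each $s_0$-twig $B$ let $H_B=W(B)\cup\{0\}$. Its size lies between $6^{|B|}/5$ and $6^{|B|}$, and $\sum_BH_B\subseteq\F(T)$ by \eqref{closure}. Apply Lemma \ref{shatter} with $D=s_0$, $\lambda=3s_0$ and $\ell=\lceil\log(12n)\rceil$. Here $n\log6-t_T(s_0)\log5\leq E\leq3n$. We obtain $\VC(T)\geq E-O(\sqrt n\log^3n)$, which is the right-hand inequality.

For the left-hand inequality we may assume $s<n$. Call a node \textit{large} if it has more than $s$ leaves below it. There are $t_T(s)-1$ large nodes. At most $n/s$ of them have no large child, and the number with two large children is smaller by one. Call the others \textit{links}. There are at least $t_T(s)-2n/s$ links, and each has an $s$-twig as one child. The links form maximal vertical chains. Each chain lies directly above its own large non-link, so there are at most $2n/s$ chains.

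Let $X$ be a shattered set of $N=\VC(T)\leq3n$ points. Consider a chain whose twigs are $B_1,\dots,B_L$ from top to bottom, and put $w_i=|W(B_i)|$. At each point of $X$, an implementation makes the chain act as a map $\{0,1\}\to\{0,1\}$ on the bit that enters from below. We count the possible families of such maps, indexed by $X$.

Up to complementing its output, the $i$th link acts on the incoming bit in one of the following ways:
\begin{enumerate}[(i)]
\item it adds a function $h\in W(B_i)\cup\{0\}$, which gives $1+w_i$ options;
\item for some $h\in W(B_i)$ and $\beta\in\{0,1\}$, it overwrites the bit by a constant where $h=\beta$ and preserves it elsewhere, which gives $4w_i$ options;
\item it replaces the bit by a member of $\F(B_i)$, which gives $2w_i+2$ options.
\end{enumerate}
This list is invariant under conjugation by complementation. We may therefore move all complementations to the top. Up to one final complementation, the chain acts as $\phi_1\circ\dots\circ\phi_L$ with each $\phi_i$ in the list.

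Let $X_i\subseteq X$ be the set of points at which $\phi_1\circ\dots\circ\phi_i$ is a bijection, with $X_0=X$. If $X_{i-1}$ is empty, then $\phi_i$ is irrelevant and we take it to be the identity. Call the $i$th link \textit{heavy} if $X_{i-1}\neq\emptyset$ and $|X_i|\leq|X_{i-1}|/2$. A chain has at most $1+\log N$ heavy links.

Fix $\phi_1,\dots,\phi_{i-1}$ with $X_{i-1}\neq\emptyset$. No option in (i) is heavy, and all options in (iii) are. In (ii), for each $h$ at least one value of $\beta$ is heavy. So the number of non-heavy options is at most
$$1+3w_i=\frac{3\times6^{|B_i|}+2}{5}\leq\frac23\times6^{|B_i|},$$
and the number of heavy options is at most $6w_i+2=2(1+3w_i)$.

In the whole tree there are at most $(2n/s)(1+\log(3n))=o(n)$ heavy links. Their positions and their extra factors of $2$ contribute a factor $2^{o(n)}$. So do the final complementations and the gates at the large non-links. A twig $B$ not attached to a link contributes at most $6^{|B|}$. Together with the $\phi_i$, these data determine the pattern on $X$. Therefore
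$$2^N\leq2^{o(n)}\,6^n\left(\tfrac23\right)^{t_T(s)-2n/s},$$
which is the left-hand inequality.

The statement on bushy trees follows from \eqref{few twigs}. Caterpillars are treated in the next example.
\end{proof}

\begin{example}
A caterpillar has $t_T(s)=n-s+1$ for $s\leq n$. Taking $s=\lfloor\sqrt n\rfloor$ gives $\VC(T)\leq2n+o(n)$. Conversely, let $x_1$ be a deepest leaf, and let $\mathbf{e}_1,\dots,\mathbf{e}_n$ be the standard basis. For $i\geq2$, let the parent of $x_i$ pass on its other input when $x_i=0$, and apply an arbitrary map $g_i$ to it when $x_i=1$. The outputs at $\mathbf{e}_i$ and $\mathbf{e}_i+\mathbf{e}_1$ are $g_i(0)$ and $g_i(1)$. Hence $\VC(T)\geq2n-2$.
\end{example}

\section{Repeated label setting}\label{repeated}

\subsection{Switching a sub-tree off}

In a tree of any shape, one can free $k$ leaves while keeping most of the others in a bounded number of intact sub-trees.

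\begin{lemma}\label{prune}
Let $j\geq0$ and $0\leq k\leq|U|$ be integers. The tree $U$ has a family of at most $cj$ disjoint sub-trees containing all but $L$ leaves, where $k\leq L\leq k+2^{-j}|U|$.
\end{lemma}

\begin{proof}
If $j=0$ or $k=|U|$, take the empty family. Otherwise, if $k=0$, take $U$ itself. These cases cover $|U|=1$, and we continue by induction on $|U|$.

List the sub-trees $U_1,\dots,U_d$ at the children of the root in non-decreasing order of size. Choose $i$ so that $k'=k-|U_1|-\dots-|U_{i-1}|$ satisfies $0\leq k'<|U_i|$, and discard $U_1,\dots,U_{i-1}$. If $i=d$, apply the induction hypothesis to $U_d$ with $k'$ and $j$. If $i<d$, then $|U_i|\leq|U|/2$. In that case keep $U_{i+1},\dots,U_d$, and apply the hypothesis to $U_i$ with $k'$ and $j-1$.
\end{proof}

This gives a class of bounded degree that can be switched off and that retains most of $e(U)$.

\begin{lemma}\label{switch}
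Let $j,k,m$ be positive integers. For every tree $U$ there is a non-empty class $H_U$ of functions of its leaves, all of degree at most $cjm$ and vanishing at the origin, with the following properties.
\begin{enumerate}[(a)]
\item $e(U)-\rho\big(t_U(m)+cj+k+2^{-j}|U|\big)\leq\log|H_U|\leq\rho|U|$.
\item If $|H_U|>1$, there are $k$ leaves, the \emph{switch leaves}, on which no member of $H_U$ depends. If $\mathbf{v}$ is the vector of their variables, then $[\mathbf{v}=\mathbf{a}]\,h\in\F(U)$ for all $h\in H_U$ and $\mathbf{a}\in\{0,1\}^k$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $|U|\leq k+2^{-j}|U|$, then $H_U=\{0\}$ works because $e(U)\leq\rho|U|$. Otherwise Lemma \ref{prune} provides a non-empty family of sub-trees $A_i$. Let $H_U$ consist of the functions
$$\prod_i\ \sum_{B\text{ an $m$-twig of }A_i}h_B,\qquad h_B\in W(B).$$
They vanish at the origin and have degree at most $cjm$. The factors are non-zero and involve disjoint variables. The support of the product is thus a Cartesian product of non-empty supports, and it determines each factor. Each factor in turn determines its summands. Hence $\log|H_U|=\sum_Be(B)$.

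Every $B$ is either an $m$-twig of $U$ or one of the $A_i$, so there are at most $t_U(m)+cj$ of them. Now (a) follows from Lemma \ref{cut}. For (b), choose $k$ leaves outside the $A_i$ and apply \eqref{closure}.
\end{proof}

\subsection{Proof of the main theorem}\label{the proof}

Assume $\varepsilon\leq1$ and write $n=|T|$. Throughout, $p$ is large in terms of $c,\alpha,C,\varepsilon$, and all estimates are uniform in $T$. By Lemma \ref{cut},
\begin{equation}\label{sizes}
e(T)\geq(1+\varepsilon)2^p-2,\qquad e(T)/\rho\leq n\leq2e(T).
\end{equation}
Fix positive integers $m,j$, independent of $p$, such that
\begin{equation}\label{mj}
\rho\big(cCm^{-\alpha}+2^{-j}\big)\leq\varepsilon/20.
\end{equation}
Then set
$$k=\Big\lceil\frac3\alpha\log p\Big\rceil,\quad s=\lceil k^{2/\alpha}\rceil,\quad r=\lceil2\log s\rceil,\quad N=2^r,\quad q=p-r-k.$$
The numbers $k,s,N$ tend to infinity and are bounded by powers of $\log p$. In particular,
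$$m\leq s\leq2^k<n,\qquad s\leq\sqrt N,\qquad r+1\leq k,\qquad N^6\leq q.$$

Split the $p$ variables into vectors $\mathbf{z},\mathbf{u},\mathbf{v}$ of lengths $r,q,k$. For any map $\sigma=(\sigma_1,\dots,\sigma_q):\{0,1\}^r\to\{0,1\}^q$, the cube is partitioned into the \textit{cells}
\begin{equation}\label{cells}
\Gamma_{\mathbf{y},\mathbf{a}}=\{\mathbf{u}=\sigma(\mathbf{z})+\mathbf{y},\ \mathbf{v}=\mathbf{a}\},\qquad\mathbf{y}\in\{0,1\}^q,\ \mathbf{a}\in\{0,1\}^k.
\end{equation}
Each cell has $N$ points, one for each $\mathbf{z}$. We first share out the tree among the indices $(\mathbf{y},\mathbf{a})$, then choose $\sigma$, and finally specify the labels and the gates.

\medskip
\noindent\textbf{\underline{Part I of the proof: Cutting the tree.}}

Call the $s$-twigs of $T$ \textit{units} and its $2^k$-twigs \textit{groups}. Make $T$ an ordered tree. For every unit $U$ take $H_U$ and the switch leaves from Lemma \ref{switch}, in a way that depends only on the ordered shape of $U$. The \textit{weight} of $U$ is $\log|H_U|$, which is at most $\rho s$. A unit of positive weight has weight at least $1$ and has at least $k$ leaves.

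Sum Lemma \ref{switch}(a) over the units, and use $\sum_Ue(U)\geq e(T)-\rho\,t_T(s)$. The total weight is at least
$$e(T)-\rho\big(t_T(m)+2^{-j}n\big)-\rho(cj+k+1)\,t_T(s)\ \geq\ e(T)-\frac{\varepsilon n}{20}-o(n).$$
Here we used \eqref{few twigs} and \eqref{mj}, and in particular $t_T(s)\leq cCn/k^2$.

In every group that has at least $qN$ units of positive weight, \textit{reserve} $qN$ of them, and call its other units of positive weight \textit{working} units. Discard all other groups. The weight lost is at most
$$t_T(2^k)\cdot qN\cdot\rho s\leq cCnp^{-3}\cdot pN\rho s=o(n).$$
By \eqref{sizes}, the working units have total weight at least
\begin{equation}\label{budget}
e(T)-\frac{\varepsilon n}{10}\geq\Big(1-\frac\varepsilon5\Big)e(T)\geq\Big(1+\frac\varepsilon2\Big)2^p.
\end{equation}

\medskip
\noindent\textbf{\underline{Part II of the proof: Sharing out the units.}}

The working units of one group weigh at most $\rho2^k$ in total. Go through the vectors $\mathbf{y}$, and give unused groups to each until their working units weigh at least $(1+\varepsilon/4)N2^k$. Each $\mathbf{y}$ consumes a weight of at most
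$$\big((1+\varepsilon/4)N+\rho\big)2^k\leq(1+\varepsilon/2)N2^k.$$
Since $2^qN2^k=2^p$, the supply \eqref{budget} suffices. Discard the groups left over.

Now fix $\mathbf{y}$ and treat its groups one at a time. A group has at most $2^k$ working units. Pad them with dummies of weight zero to exactly $2^k$, and match them bijectively with the \textit{addresses} $\mathbf{a}\in\{0,1\}^k$. The heaviest unit goes to the address with the smallest load so far, the next heaviest to the next smallest, and so on.

The loads of any two addresses always differ by at most $\rho s$. Indeed, at each step the old difference and its increment have opposite signs, or one of them is zero, and both have absolute value at most $\rho s$. Every final load is therefore within $\rho s\leq\rho\sqrt N$ of the average.

We have assigned to each $(\mathbf{y},\mathbf{a})$ a set $\mathcal{U}_{\mathbf{y},\mathbf{a}}$ of working units. These sets are disjoint, \textit{no two units of one set lie in the same group}, and the total weight $E$ of each set satisfies
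\begin{equation}\label{load}
(1+\varepsilon/8)N\leq E\leq2N.
\end{equation}

\medskip
\noindent\textbf{\underline{Part III of the proof: Choosing the cells.}}

Apply Lemma \ref{shatter} to the classes $H_U$ with $U\in\mathcal{U}_{\mathbf{y},\mathbf{a}}$, taking $D=cjm$, $\lambda=\rho s$ and $\ell=r+3$. Its hypotheses follow from \eqref{load}, because $2^\ell=8N$ and
$$2^{D+2}\lambda\ell^2=O\big(\sqrt N\log^2N\big)\leq\varepsilon N/8.$$
So the class $H_{\mathbf{y},\mathbf{a}}:=\sum_{U\in\mathcal{U}_{\mathbf{y},\mathbf{a}}}H_U$ shatters $N$ random points with probability at least $1/(16N)$.

A single $\sigma$ has to serve all $(\mathbf{y},\mathbf{a})$. Regard $\mathcal{U}_{\mathbf{y},\mathbf{a}}$ as an ordered forest, and number its leaves from left to right. The shape of this forest determines $H_{\mathbf{y},\mathbf{a}}$. It has at most $2N$ units, hence at most $2Ns\leq N^2$ leaves and at most $2N^2$ vertices. Encoding forests by bracket words shows that fewer than $2^{4N^2+1}$ shapes occur.

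Draw $N^4$ independent uniformly random binary matrices, each with $N$ rows indexed by $\mathbf{z}\in\{0,1\}^r$ and with $N^2$ columns. Attach the $i$th column of a matrix to the $i$th leaf of a forest, so that the rows become $N$ inputs to that forest. Call the matrix \textit{good} for the forest if its class shatters these inputs. The probability that some occurring shape has no good matrix is at most
$$2^{4N^2+1}\exp(-N^3/16)<1.$$
Fix matrices for which this does not happen. View their $N^6$ columns as functions $\sigma_1,\dots,\sigma_{N^6}$ of $\mathbf{z}$, and put $\sigma_i=0$ for $N^6<i\leq q$. This defines the cells \eqref{cells}. For each $(\mathbf{y},\mathbf{a})$, select one good matrix.

\medskip
\noindent\textbf{\underline{Part IV of the proof: Labels and gates.}}

Consider a group given to $\mathbf{y}$. Index its reserved units by the pairs $(i,\zeta)$ with $1\leq i\leq q$ and $\zeta\in\{0,1\}^r$. In the unit $(i,\zeta)$, label $r+1$ leaves by $z_1,\dots,z_r,u_i$. By \eqref{closure}, this unit can compute
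$$1+[\mathbf{z}=\zeta]\,[u_i\neq\sigma_i(\zeta)+y_i].$$
The product of these $qN$ functions is $[\mathbf{u}=\sigma(\mathbf{z})+\mathbf{y}]$.

Next let $U\in\mathcal{U}_{\mathbf{y},\mathbf{a}}$. Label its switch leaves by $v_1,\dots,v_k$. To any other leaf of $U$ the selected matrix attaches a column, say $\sigma_i$. Label that leaf by $u_i$. The leaves of $T$ not mentioned so far are labeled arbitrarily. This completes the labeling, without reference to any target function.

Now pick any $h_U\in H_U$ for each of the assigned working units. If $U\in\mathcal{U}_{\mathbf{y},\mathbf{a}}$, let each of its leaves labeled $u_i$ pass on $u_i+y_i$, and let $U$ compute $1+[\mathbf{v}=\mathbf{a}]\,h_U$ from these values. Let every retained group multiply the outputs of its reserved and working units. Let $T$ add the outputs of the retained groups. All this is possible by Lemma \ref{switch}(b) and \eqref{closure}.

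We evaluate the result at the point of $\Gamma_{\mathbf{y},\mathbf{a}}$ with coordinate $\mathbf{z}$. Groups not given to $\mathbf{y}$ output $0$. In a group given to $\mathbf{y}$, the reserved units and the working units with address other than $\mathbf{a}$ output $1$. At most one working unit of the group remains, and it belongs to $\mathcal{U}_{\mathbf{y},\mathbf{a}}$. Its non-switch leaves pass on $u_i+y_i=\sigma_i(\mathbf{z})$, which are entries of the row $\xi_{\mathbf{z}}$ of the selected matrix. So the output of $T$ is
$$\nu_{\mathbf{y}}+\sum_{U\in\mathcal{U}_{\mathbf{y},\mathbf{a}}}h_U(\xi_{\mathbf{z}}),$$
where $\nu_{\mathbf{y}}$ is the parity of the number of groups given to $\mathbf{y}$.

Since $H_{\mathbf{y},\mathbf{a}}$ shatters the rows, this can be made equal to any prescribed function on the cell. Different cells use disjoint sets of units, so all these choices can be made simultaneously. Hence the labeling is universal.\qed

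\begin{remark}
The representation is local. If the target function is changed at one point, only the units of one cell need to be adjusted. This affects at most $N^2=(\log p)^{O(1)}$ of the exponentially many gates.
\end{remark}

\subsection{Smallest trees and random trees}

\begin{proof}[Proof of Corollary \ref{size}]
A universal tree satisfies $2^p\leq e(T)+2\leq\kappa_c|T|+2$. This is the lower bound.

Given $0<\varepsilon<1$, fix a tree $B$ with $e(B)\geq(\kappa_c-\varepsilon)|B|$. Let $K=\lceil(1+\varepsilon)2^p/e(B)\rceil$. Take a binary tree with $K$ leaves and depth $d=\lceil\log K\rceil$, and replace each leaf by a copy of $B$. The resulting tree $T$ has $e(T)\geq Ke(B)\geq(1+\varepsilon)2^p$ by Lemma \ref{cut}. Moreover,
$$\sum_S|S|^{1/2}\leq K|B|^{3/2}+\sum_{0\leq i<d}2^i\big(2^{d-i}|B|\big)^{1/2}\leq\big(|B|^{1/2}+5\big)|T|.$$
So $T$ is bushy with constants independent of $p$, and Theorem \ref{main} applies for large $p$. Thus
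$$n_c(p)\leq K|B|\leq\frac{1+\varepsilon}{\kappa_c-\varepsilon}\,2^p+|B|,$$
and $\varepsilon$ was arbitrary.
\end{proof}

\begin{proof}[Proof of Corollary \ref{random}]
The last assertion holds because $|\F(T)|<6^n$.

The number $P_n$ of ordered binary trees with $n$ leaves is a Catalan number, of order $4^nn^{-3/2}$. A tree with a marked sub-tree of $i$ leaves is the same as a tree with $i$ leaves together with a tree with $n-i+1$ leaves, one of which is marked. So the expected number of sub-trees with $i$ leaves is
$$\frac{(n-i+1)P_iP_{n-i+1}}{P_n}=O\big(n^{3/2}\,i^{-3/2}(n-i+1)^{-1/2}\big).$$
Multiply by $i^{1/3}$ and sum. The terms with $i\leq n/2$ give $O(n\sum i^{-7/6})=O(n)$, and the others give $O(n^{5/6})$. By Markov's inequality, $T$ fails to be $(\frac13,C)$-bushy with probability at most $C_0/C$, where $C_0$ is an absolute constant.

For large $p$, formula \eqref{count} gives $\log|\F(T)|\geq(1+\varepsilon/2)2^p$. By Theorem \ref{main}, the upper limit of the probability that no universal labeling exists is at most $C_0/C$. This holds for every $C$.
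\end{proof}

\section{Application to neural networks}\label{neural}

By a \textit{network} we mean a finite directed acyclic graph with a designated output vertex, whose sources are labeled by variables among $x_1,\dots,x_p$ and whose other vertices have two inputs each. Its \textit{depth} is the length of a longest path to the output. It is \textit{universal} if every function of $x_1,\dots,x_p$ results from some choice of gates.

\begin{proof}[Proof of Theorem \ref{depth}]
The complete binary tree $T$ of depth $p-1$ is $(\frac12,3)$-bushy. Since $\frac12\log6>1.29$, formula \eqref{count} gives $\log|\F(T)|\geq\frac54\times2^p$ for large $p$. Theorem \ref{main} provides a universal labeling.

The lower bound is due to McColl and Paterson \cite{MP}, and we include it for completeness. Duplicating shared vertices, as in the tree expansion of \cite[\S7.1]{FFJK}, turns a network of depth at most $p-2$ into a binary tree with at most $2^{p-2}$ leaves. This tree computes every function that the network does, and it has fewer than $6^{2^{p-2}}<2^{2^p}$ functions.
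\end{proof}

Thus sharing intermediate values does not reduce the depth needed for universality. It can do little for the size either.

\begin{proposition}\label{seven}
A universal network has at least $(2^p-2)/\log7$ gates.
\end{proposition}

\begin{proof}
Suppose a network with $g$ gates computes a non-zero function that vanishes at the origin. As in Lemma \ref{cut}, we may assume that all gates vanish at $(0,0)$. Go through the gates in topological order. Whenever one is identically zero, let its successors use the constant $0$ in its place, and change the gate itself to a projection. This never happens at the output, and it does not change the computed function. In the end every gate is one of seven functions. Hence $2^{2^p}\leq2\times7^g+2\leq4\times7^g$.
\end{proof}

By Corollary \ref{random}, for large $p$ a random binary tree can with high probability be made universal using less than $1.09$ times as many gates as the smallest universal network of any architecture.

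\end{document}
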